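\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem{question}{Question}
\newtheorem{inftheorem}{Informal Theorem}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\eps}{\epsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Nearly Optimal Private Regression\\ for Every Unknown Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial-time algorithm for private Least Squares Fitting with unbounded sub-gaussian covariates, an unknown second-moment matrix $M$, and no model for the labels. The algorithm satisfies $\eps$-Gaussian differential privacy. Given $n\ge\wt O(d/\eps)$ samples, it returns the least squares estimate up to Euclidean error $\wt O\big(\sigma\tr(M^{-1/2})/(n\eps)\big)$, where $\sigma$ is the scale of the residuals. We prove that for \emph{every} $M$ this error is optimal under concentrated privacy up to logarithmic factors, even if $M$ is public. The result improves the $d^{3/2}$ sample bound of \citet{MKFI22}, and its error is smaller than that of the best later estimator by a factor of up to $\wt\Theta(\sqrt d)$. We derive corresponding rates for Binary Regression and Linear Regression.
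\end{abstract}

\section{Introduction}

When covariates are unbounded, a single record can move the Least Squares Estimate (LSE) arbitrarily far, so the estimate is hard to release with differential privacy (DP). \citet{MKFI22} showed that it can be done efficiently for Gaussian covariates with covariance $I\preceq\Sigma\preceq\kappa I$ and arbitrary bounded labels. Their main theorem reaches Euclidean error $\alpha$ with about $d/\alpha^2+d^{3/2}/(\alpha\eps)+d^{3/2}\sqrt{\log\kappa}/\eps$ samples. The exponent $3/2$ is the price of releasing an estimate of $\Sigma$.

Later work avoids that release. In particular, \citet{ISSP} obtain sample complexity linear in $d$, in polynomial time and with no dependence on $\kappa$. Two gaps remain. First, the later estimators are tuned to prediction error, and in Euclidean error they pay a polynomial in $d$ even when only a few directions are statistically hard. Second, the estimator of Brown et al.\ is only approximately private and needs $d\log^2(1/\delta)/\eps^2$ samples before it works at all. Under concentrated privacy, the notion behind the analysis of Milionis et al., we know of no published efficient algorithm that beats $d^{3/2}$ without paying polynomially in $\kappa$.

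\subsection{Contributions}

\begin{question}
With a nearly linear number of samples, can an efficient private algorithm fit least squares as accurately as the best private algorithm that knows the covariance?
\end{question}

Under concentrated privacy the answer is yes, up to logarithmic factors. Write $M=\E[xx^T]$, normalized so that $M\succeq I$. Then $\tr(M^{-1/2})\le d$. In the informal statements, $\wt O$ also hides logarithms of a priori ranges such as $\kappa$.

\begin{inftheorem}
For sub-gaussian covariates and arbitrary bounded labels, an efficient $\eps$-Gaussian DP algorithm approximates the LSE to Euclidean error $\alpha$, with high probability, from
\[
n=\wt O\left(\frac{\tr(M^{-1/2})}{\alpha\eps}+\frac d\eps\right)\quad\text{samples.}
\]
\end{inftheorem}

\begin{inftheorem}
With $\wt O(\tr(M^{-1})/\alpha^2)$ further samples, the same algorithm recovers the true coefficient of Linear Regression, and that of Binary Regression up to scaling, to error $\alpha$.
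\end{inftheorem}

\begin{inftheorem}
For every $M$ and every $n\gtrsim d/\eps$, any $\eps^2/2$-zero-concentrated DP algorithm has error $\Omega(\tr(M^{-1/2})/(n\eps))$. This holds for Gaussian covariates and binary labels, even if the algorithm knows $M$ and has unlimited time.
\end{inftheorem}

Table~\ref{tab} compares these bounds with earlier ones after conversion to approximate DP. By Cauchy--Schwarz, $\tr(M^{-1/2})\le\sqrt{d\tr(M^{-1})}\le d$. If $M$ has eigenvalues $1,4,9,\dots,d^2$, the three quantities are of order $\log d$, $\sqrt d$ and $d$.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
Reference & Samples & Time\\
\midrule
\citet{MKFI22} & $d^{3/2}\sqrt{\log(1/\delta)}\,(1/\alpha+\sqrt{\log\kappa})/\eps'$ & polynomial\\
\citet{LKO22} & $(d+\log(1/\delta))/(\alpha\eps')$ & exponential\\
\citet{ABMT25} & $d^2/\alpha^2+d/(\alpha\eps')+\log(1/\delta)/\eps'$ & polynomial\\
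\citet{ISSP} & $\sqrt{d\tr(M^{-1})\log(1/\delta)}/(\alpha\eps')+d\log^2(1/\delta)/\eps'^2$ & polynomial\\
Theorem~\ref{thm:lsf} & $\tr(M^{-1/2})\sqrt{\log(1/\delta)}/(\alpha\eps')+d\log(1/\delta)/\eps'$ & polynomial\\
\bottomrule
\end{tabular}
\caption{Samples for Euclidean error $\alpha$ under $(\eps',\delta)$-DP, with $M\succeq I$ and labels of unit scale. We omit the non-private sampling term and other logarithms. The row for Brown et al.\ is computed from the covariance of the noise they add.}
\label{tab}
\end{table}

Our algorithm releases the coefficients one at a time in a random basis, refitting the remaining ones after each release. A semidefinite relaxation of sample deletion makes each step both efficient and private. The random basis gives the accumulated noise a nearly optimal shape, although $M$ is never estimated.

\section{Related Work}

\noindent\textbf{Private Regression with Unbounded Covariates.}
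\citet{MKFI22} build on the private preconditioner of \citet{KLSU19}. Gradient methods \citep{VTJ22,LJKOS23} are linear in $d$ but polynomial in the condition number. \citet{ISSP} add noise with covariance proportional to $(X^TX)^{-1}$ to a stabilized LSE. Their algorithm is much faster than ours, and it is accurate on every dataset with small leverage scores and residuals. Proposition~\ref{prop:barrier} shows that such a guarantee would cost $d^{3/2}$ samples under concentrated privacy. Efficient pure DP is achieved by \citet{ABMT25} with $\wt O(d^2)$ samples, and by \citet{CDMM26} with linearly many samples for isotropic covariates.

\medskip\noindent\textbf{Spectrum-Dependent Rates.}
For mean estimation with known covariance, the privacy cost is governed by $\tr(\Sigma^{1/2})$ \citep{ALNP24,DJYZZ24}. \citet{GLSUZ26} show that for small samples this rate is unattainable without the covariance. Our lower bound adapts the score attack of \citet{CWZ23} to anisotropic designs and to the empirical LSE as the target.

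\medskip\noindent\textbf{Monotone Statistics and Single Coefficients.}
Interleaved sequences, and the low-sensitivity statistics built from them, come from \citet{CZ13} and \citet{FDY22}. \citet{ADT25} and \citet{BLMS26} privately release one regression coefficient. The latter do so by comparing minimum losses, an idea that we also use. In polynomial time their method needs about $d/\eps$ samples for one coefficient, so composing it $d$ times leads back to $d^{3/2}/\eps$.

\medskip\noindent\textbf{Other Tools.}
Convex relaxations serve as low-sensitivity scores in \citet{HKMN23}. Ours imposes the $\ell_1$ constraint of \citet{dAEJL07} on every principal submatrix. \citet{RH24} certify, without privacy, that least squares is robust to deletions. We also use propose-test-release \citep{DL09}, the principle that privacy controls adaptivity \citep{DFHPRR15}, and the randomized range finder analysis of \citet{HMT11}.

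\section{Preliminaries}

\noindent\textbf{Notation.}
A dataset $D$ consists of records $(x_i,y_i)\in\R^d\times\R$ for $i\in[n]$, where $n\ge\max\{d,2\}$. Its design matrix is $X$, its label vector is $y$, and its LSE is $\beta^\star=(X^TX)^{-1}X^Ty$. We write $\|v\|_A^2=v^TAv$ and use $\mathbf e_j$ for the standard basis vectors. The letter $C$ denotes constants that depend only on the sub-gaussian constant $K$ below and may change between occurrences. As usual, we assume exact arithmetic and exact Gaussian sampling.

\medskip\noindent\textbf{Differential Privacy.}
Two datasets are neighbors if they differ in at most one record. Let $P,P'$ be the output laws of an algorithm on two neighbors. The algorithm is
\begin{itemize}
\item $(\eps,\delta)$-DP if always $P(E)\le e^\eps P'(E)+\delta$ for all events $E$;
\item $\rho$-zero-concentrated DP ($\rho$-zCDP) if the R\'enyi divergences always satisfy $D_a(P\|P')\le a\rho$ for all $a>1$;
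\item $\eps$-Gaussian DP ($\eps$-GDP) if testing $P$ against $P'$ is always at least as hard as testing $\N(0,1)$ against $\N(\eps,1)$.
\end{itemize}

\begin{fact}[\citealp{BS16,DRS22}]\label{fact:dp}
Suppose step $t$ of an algorithm adds $\N(0,\Delta_t^2/\eps_t^2)$ to an adaptively chosen statistic of sensitivity $\Delta_t$, where the $\eps_t$ are fixed and $\sum_t\eps_t^2\le\eps^2$. Then the sequence of outputs is $\eps$-GDP. An $\eps$-GDP algorithm is $\eps^2/2$-zCDP, and hence $(\eps^2/2+\eps\sqrt{2\log(1/\delta)},\delta)$-DP for every $\delta>0$. These statements also hold for one fixed pair of neighbors. Under $\eps^2/2$-zCDP, the output laws on datasets that differ in $p$ records have KL divergence at most $p^2\eps^2/2$.
\end{fact}

For $\eps\le1$, the case $a=2$ of $\eps^2/2$-zCDP and Cauchy--Schwarz give
\begin{equation}\label{eq:chi}
P(E)\le2\sqrt{P'(E)},\qquad |\E_Pf-\E_{P'}f|\le\sqrt2\,\eps\sqrt{\E_{P'}f^2}.
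\end{equation}

\section{Problem Formulation}

\noindent\textbf{Least Squares Fitting.}
The goal is to approximate $\beta^\star$. Privacy must hold on all datasets, while accuracy is required under the following assumption. Let $M=\E[xx^T]$, $\bar\beta=M^{-1}\E[yx]$ and $\eta=y-\ip{x}{\bar\beta}$.

\begin{assumption}\label{asm:lsf}
The records are i.i.d. There are public numbers $K\ge1$, $\sigma_0>0$ and $\Lambda\ge2$ such that, with $\sigma^2=\E\eta^2+\sigma_0^2$:
\begin{enumerate}
\item[(a)] $\|\ip xv\|_{\psi_2}\le K\|v\|_M$ for all $v$, and $\|\eta\|_{\psi_2}\le K\sigma$;
\item[(b)] $I\preceq M\preceq\Lambda I$ and $\E y^2\le\Lambda\sigma_0^2$.
\end{enumerate}
\end{assumption}

The residual $\eta$ may depend on $x$, and neither $M$ nor $\sigma$ is known. \citet{MKFI22} assume $x\sim\N(\mu,\Sigma)$ with $\|\mu\|_2\le R$ and $I\preceq\Sigma\preceq\kappa I$, and labels satisfying $|y|\le c$ and a lower bound that we do not need. This is a special case. Indeed, $M=\Sigma+\mu\mu^T$ and $\|\bar\beta\|_M^2+\E\eta^2=\E y^2\le c^2$, so Assumption~\ref{asm:lsf} holds with an absolute constant $K$, $\sigma_0=c$, $\Lambda=1+\kappa+R^2$ and $\sigma\le\sqrt2c$.

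\medskip\noindent\textbf{Binary Regression.}
The goal is to recover $\beta$ up to scaling, without knowing the link $f$.

\begin{assumption}\label{asm:bin}
The records are i.i.d., $x\sim\N(0,\Sigma)$ with $I\preceq\Sigma\preceq\kappa I$, and $y\in\{\pm1\}$. Moreover $\Pr[y=1\mid x]=f(\ip\beta x)$ for a non-decreasing, continuously differentiable $f$.
\end{assumption}

\noindent\textbf{Linear Regression.}
The labels are unbounded, and the goal is to recover $\beta$.

\begin{assumption}\label{asm:lin}
The records are i.i.d., $x\sim\N(\mu,\Sigma)$, and $y=\ip\beta x+\eta$ with $\eta\sim\N(0,s^2)$ independent of $x$. Assumption~\ref{asm:lsf}(b) holds for public $\Lambda$ and $\sigma_0\le s$.
\end{assumption}

\section{Main Results}

Fix $\eps\in(0,1]$, $\gamma\in(0,1/2)$ and $\delta\in[0,1/2)$. Set
\[
\ell=\log\frac n\gamma,\qquad J=\lceil\log_2(n\Lambda)\rceil+1,\qquad
L=\begin{cases}J\log(nJ/\gamma)&\text{if }\delta=0,\\ \log(n/(\gamma\delta))&\text{if }\delta>0.\end{cases}
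\]

\subsection{Least Squares Fitting}

Algorithm~\ref{alg} accesses the data only through optimal values of least squares problems. A \emph{query} is a triple $q=(\chi,t,g)$ with $\chi\in\{0,1\}$, $t\in\R^j$ for some $0\le j\le d$, and $g\in\R^d$. With $\lambda=1/\Lambda$, its value is
\begin{equation}\label{eq:query}
F(q)=\min\big\{\|\chi y-Xb\|_2^2+\lambda\|b\|_2^2+2\ip gb\ :\ b\in\R^d,\ (b_1,\dots,b_j)=t\big\}.
\end{equation}
Appendix~\ref{app:relax} constructs a sequence $\wt F(q)=(\wt F_0,\wt F_1,\dots)$ whose $m$-th term is an efficiently computable lower bound on this value after any $m$ records are deleted. Appendix~\ref{app:eval} gives two private subroutines for such sequences. On typical data, \textsc{Scale} estimates the first term within a factor of $8$, and \textsc{Release} returns the first term plus $\N(0,B^2/\eps_j^2)$. Arithmetic on sequences is termwise, and $C_1$ is the constant of Claim~\ref{cl:good}.

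\begin{algorithm}[h]
\caption{Private back-substitution.}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $(x_i,y_i)_{i\in[n]}$. \textbf{Parameters:} $\eps,\delta,\gamma,K,\sigma_0,\Lambda$.
\State Draw a uniformly random orthogonal matrix $O$ and replace each $x_i$ by $O^Tx_i$.
\State $\wh\sigma^2\gets\sigma_0^2\cdot\textsc{Scale}\big(1+\wt F(1,\emptyset,0)/(n\sigma_0^2)\big)$ and $B\gets880\,C_1\ell\,\wh\sigma^2$.
\For{$j=1,\dots,d$}
\State $\wh a_j\gets n\cdot\textsc{Scale}\big(\wt F(0,t,0)/n\big)$, where $t=(0,\dots,0,1)\in\R^j$.
\State $\nu_j\gets\sqrt{n\wh\sigma^2\wh a_j}$ and $\eps_j\gets\eps/\sqrt{4j(1+\log d)}$.
\EndFor
\For{$j=1,\dots,d$}
\State $R^\pm\gets\textsc{Release}\big(\wt F(1,(\wh b_1,\dots,\wh b_{j-1}),\pm\nu_j\mathbf e_j),\,B,\,\eps_j\big)$, once for each sign.
\State $\wh b_j\gets(R^+-R^-)/(4\nu_j)$, clipped to $[-6\Lambda\sigma_0,6\Lambda\sigma_0]$.
\EndFor
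\State Output $\wh\beta=O\wh b$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Privacy and Accuracy in Least Squares Fitting]\label{thm:lsf}
Algorithm~\ref{alg} is $\eps$-GDP if $\delta=0$, and $(\eps^2/2+\eps\sqrt{2\log(1/\delta)},2\delta)$-DP if $\delta>0$. It runs in time polynomial in $n$, $1/\eps$, $L$, $\log\Lambda$ and the input length. If Assumption~\ref{asm:lsf} holds and
\begin{equation}\label{eq:n}
n\ge C\,\frac d\eps\,\ell\,(\ell+\sqrt L),
\end{equation}
then with probability $1-O(\gamma)$,
\[
\|\wh\beta-\beta^\star\|_2\le C\ell^{5/2}\,\frac{\sigma\tr(M^{-1/2})}{n\eps}
\qquad\text{and}\qquad
\|\wh\beta-\beta^\star\|_M\le C\ell^2\,\frac{\sigma d}{n\eps}.
\]
\end{theorem}

In the setting of \citet{MKFI22} we have $M\succeq\Sigma$, so error $\alpha c$ is reached with
\[
n=\wt O\left(\frac{\tr(\Sigma^{-1/2})}{\alpha\eps}+\frac d\eps\sqrt{\min\{\log(1+\kappa+R),\ \log(1/\delta)\}}\right)
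\]
samples. Their bound is $(1+R)\,\wt O\big(d/\alpha^2+d^{3/2}/(\alpha\eps)+d^{3/2}\sqrt{\log\kappa}/\eps\big)$. When $\delta>0$, the range $\Lambda$ affects only our running time. The last row of Table~\ref{tab} takes $\eps\asymp\eps'/\sqrt{\log(1/\delta)}$.

\subsection{Binary Regression}

\begin{theorem}[Accuracy in Binary Regression]\label{thm:bin}
Let Assumption~\ref{asm:bin} and \eqref{eq:n} hold, with $\sigma_0=1$ and $\Lambda=1+\kappa$. Let $c_f=2\,\E f'(\ip\beta x)$. With probability $1-O(\gamma)$, the output of Algorithm~\ref{alg} satisfies
\[
\|\wh\beta-c_f\beta\|_2\le C\ell\sqrt{\frac{\tr(\Sigma^{-1})}n}+C\ell^{5/2}\,\frac{\tr(\Sigma^{-1/2})}{n\eps}.
\]
\end{theorem}

\subsection{Linear Regression}

\begin{theorem}[Accuracy in Linear Regression]\label{thm:lin}
Let Assumption~\ref{asm:lin} and \eqref{eq:n} hold. With probability $1-O(\gamma)$, the output of Algorithm~\ref{alg} satisfies
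\[
\|\wh\beta-\beta\|_2\le Cs\sqrt{\frac{\ell\tr(M^{-1})}n}+C\ell^{5/2}\,\frac{s\tr(M^{-1/2})}{n\eps}.
\]
\end{theorem}

The error scales with the unknown noise level $s$ and does not grow with $\|\beta\|_2$.

\subsection{Lower Bounds}

\begin{theorem}[Optimality for Every Covariance]\label{thm:lb}
Let $M\succ0$, $x\sim\N(0,M)$ and $n\ge2d+4$. Consider either the linear model $y=\ip\beta x+\N(0,1)$, or the logistic model with $y\in\{\pm1\}$ and $\E[y\mid x]=\tanh\ip\beta x$. For every $\eps^2/2$-zCDP estimator $\wh\beta$, which may depend on $M$,
\[
\sup_{\|\beta\|_M\le1/4}\big(\E\|\wh\beta-\beta^\star\|_2^2\big)^{1/2}\ge\frac{\tr(M^{-1/2})}{3n\eps+26d}.
\]
In the linear model the same bound holds with $\beta$ in place of $\beta^\star$.
\end{theorem}

Whitening the covariates gives the bound $d/(3n\eps+26d)$ in $\|\cdot\|_M$. So both error bounds of Theorem~\ref{thm:lsf} are optimal up to logarithms, and a single output attains both. The next result explains why our analysis needs more than small leverage scores and residuals.

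\begin{proposition}\label{prop:barrier}
Let $d$ be large enough and let $d+1$ divide $n$. Consider all datasets with $X^TX\succeq\frac n2I$, leverage scores at most $(d+1)/n$, and $\|y-X\beta^\star\|_\infty\le1$. If an $\eps^2/2$-zCDP algorithm achieves $\|\wh\beta-\beta^\star\|_2\le1/3$ with probability at least $2/3$ on each of them, then $n=\Omega(d^{3/2}/\eps)$.
\end{proposition}

\section{Technical Overview}

\subsection{Theorem~\ref{thm:lsf}: Proof Sketch}

We ignore logarithms here. The full proof is in Appendix~\ref{app:main}.

Fix the first $j-1$ coefficients at their released values. Adding $\pm2\nu b_j$ to the loss gives two minimum values whose difference is exactly $4\nu$ times the best $j$-th coefficient. It therefore suffices to release minimum losses. Each has a budget of about $\eps/\sqrt d$, so we must certify that it is stable under $k\approx\sqrt d/\eps$ deletions. Leverage scores, which are about $d/n$, certify this only when $n\gtrsim kd\approx d^{3/2}/\eps$. The off-diagonal entries of the hat matrix are only about $\sqrt d/n$. Our relaxation exploits this and needs only $n\gtrsim k\sqrt d\approx d/\eps$.

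Let $G=X^TX+\lambda I$. Because we refit after each release, the $j$-th error moves the estimate along a vector $u_j$, where $\sum_ju_ju_j^T=G^{-1}$ is a Cholesky factorization. The squared Euclidean error is about $(\sigma^2/n)\sum_j\|u_j\|_2^2/\eps_j^2$. In a random basis, the first $m$ steps remove most of the top $m/4$ eigendirections of $G^{-1}$. This gives $\sum_jj\|u_j\|_2^2\lesssim(\tr G^{-1/2})^2$, so the fixed allocation $\eps_j^2\propto1/j$ is nearly optimal for every spectrum.

Finally, the queries depend on earlier answers, and hence on the data. We show that their residuals stay small by combining a leave-one-out identity with the privacy of the transcript.

\subsection{Theorems~\ref{thm:bin}--\ref{thm:lb}: Proof Sketch}

Theorems~\ref{thm:bin} and~\ref{thm:lin} add the sampling error of the LSE to Theorem~\ref{thm:lsf}; see Appendix~\ref{app:models}. For Theorem~\ref{thm:lb}, the total correlation of the LSE with the $n$ whitened scores is of order $\tr(M^{-1/2})$. A private estimator with error $\Delta$ has correlation only $O(\eps\Delta)$ with each score; see Appendix~\ref{app:lb}.

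\section{Conclusion}

Once $n\ge\wt O(d/\eps)$, the Euclidean cost of concentrated privacy in least squares is $\wt\Theta(\sigma\tr(M^{-1/2})/(n\eps))$. Knowing the covariance, or having unlimited time, saves at most logarithmic factors.

\subsection{Limitations}

We have not optimized the logarithms, and we do not know whether the factor $\sqrt L$ in \eqref{eq:n} is needed. About $d/\eps$ samples are necessary for small prediction error, but fewer may suffice for Euclidean error when the spectrum of $M^{-1}$ decays quickly. Our optimality claims concern concentrated privacy. Under approximate DP with a flat spectrum, some bounds in Table~\ref{tab} depend better on $\delta$ than ours. The algorithm relies on the ellipsoid method and is not practical as it stands.

\appendix

\section{Additional Preliminaries}

We use the norm $\|Z\|_{\psi_2}=\inf\{c>0:\E e^{Z^2/c^2}\le2\}$, so that $\Pr[|Z|>t\|Z\|_{\psi_2}]\le2e^{-t^2}$. The following facts are standard \citep{Ver18}.

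\begin{fact}\label{fact:subg}
Let $z_1,\dots,z_n\in\R^p$ be i.i.d.\ with $\|\ip{z_1}v\|_{\psi_2}\le2K\|v\|_2$ for all $v$. Let $t\ge1$ and $n\ge p+t$. Each of the following holds with probability at least $1-2e^{-t}$:
\[
\|z_1\|_2^2\le C(p+t),\qquad\Big\|\frac1n\sum_iz_iz_i^T-\E z_1z_1^T\Big\|_2\le C\sqrt{\frac{p+t}n}.
\]
\end{fact}

\begin{fact}\label{fact:gauss}
For $t\ge1$, a centered Gaussian vector $\zeta$ satisfies $\|\zeta\|_2^2\le Ct\,\E\|\zeta\|_2^2$ with probability at least $1-e^{-t}$. For $t>0$, each of the following holds with probability at least $1-e^{-t^2/2}$: a standard Gaussian vector in $\R^m$ has norm at most $\sqrt m+t$; a standard Gaussian $p\times m$ matrix with $p\le m$ has least singular value at least $\sqrt m-\sqrt p-t$.
\end{fact}

\section{A Relaxation of Sample Deletion}\label{app:relax}

A sequence $\phi=(\phi_m)_{m\ge0}$ of functions from datasets to $[-\infty,\infty)$ is \emph{interleaved} if $\phi_{m+1}(D')\le\phi_m(D)$ for all $m$ and all neighbors $D,D'$. Taking $D=D'$ shows that such a sequence is non-increasing. Applying a non-decreasing function to every term preserves the property.

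For a query $q=(\chi,t,g)$ with $t\in\R^j$, let $b^q$ be the minimizer in \eqref{eq:query}, and let $A$ consist of the last $d-j$ columns of $X$. The \emph{residual vector} and \emph{hat matrix} of $q$ are
\[
r=\chi y-Xb^q,\qquad H=A(A^TA+\lambda I)^{-1}A^T,
\]
with $H=0$ if $j=d$. We fix the numerical tolerance $\xi=\min\{1,\sigma_0^2\}$.

\begin{lemma}\label{lem:relax}
For every query $q$ there is an interleaved sequence $\wt F(q)$ with $\wt F_0=F(q)$, whose terms are computable in polynomial time on every dataset. If $m\ge1$, $H_{ii}\le1/4$ for all $i$, and $|H_{il}|\le1/(4m)$ for all $i\ne l$, then
\[
\wt F_m\ge F(q)-m\,(2\|r\|_\infty^2+3\xi).
\]
\end{lemma}

\begin{proof}
For $u\in\R^n$, let $f_D(u)$ be the value of \eqref{eq:query} with $\chi y$ replaced by $\chi y-u$. Let $b(u)$ be the minimizer, which is affine in $u$. At $b=b^q+(0,z)$, optimality of $b^q$ shows that the objective equals $F(q)+\|Az\|_2^2+\lambda\|z\|_2^2-2\ip u{r-Az}+\|u\|_2^2$. Minimizing over $z$ gives
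\begin{equation}\label{eq:f}
f_D(u)=F(q)-2\ip ru+u^T(I-H)u.
\end{equation}
Deleting $m$ records amounts to minimizing over $m$-sparse $u$. We relax sparsity using the convex cone
\[
\mathcal S_m=\Big\{U\succeq0:\ \sum_{i,l\in S}|U_{il}|\le m\sum_{i\in S}U_{ii}\ \text{ for every }S\subseteq[n]\Big\}.
\]
Let $F_m(D)$ be the infimum of $\E f_D(u)$ over random vectors $u$ with $\E uu^T\in\mathcal S_m$. Since $\mathcal S_0=\{0\}$, we have $F_0=F(q)$.

\emph{Interleaving.} Let $D'$ have $(x_i',y_i')$ in place of record $i$, and let $U=\E uu^T\in\mathcal S_m$. Put $u_l'=u_l$ for $l\ne i$ and $u_i'=\chi y_i'-\ip{x_i'}{b(u)}$. The point $b(u)$ now has zero loss on record $i$ and unchanged loss elsewhere, so $f_{D'}(u')\le f_D(u)$.

We check that $U'=\E u'u'^T$ lies in $\mathcal S_{m+1}$. The constraints for sets avoiding $i$ are inherited from $U$. Consider $S\cup\{i\}$ with $i\notin S$, and let $\tau=\sum_{l\in S}U_{ll}$. Cauchy--Schwarz gives
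\[
\sum_{l\in S}|U'_{il}|=\E\Big[u_i'\sum_{l\in S}\operatorname{sign}(U'_{il})\,u_l\Big]\le\sqrt{U'_{ii}\,m\tau}.
\]
The absolute entries of $U'$ on $S\cup\{i\}$ therefore sum to at most $m\tau+2\sqrt{m\tau U'_{ii}}+U'_{ii}\le(m+1)(\tau+U'_{ii})$. Hence $F_{m+1}(D')\le F_m(D)$.

\emph{Lower bound.} Let $U=\E uu^T\in\mathcal S_m$ and $\tau=\tr U$. The hypotheses on $H$ give $\tr(HU)\le\tau/4+m\tau/(4m)=\tau/2$. Also $|\E\ip ru|\le\sqrt{r^TUr}\le\|r\|_\infty\sqrt{m\tau}$. By \eqref{eq:f},
\[
\E f_D(u)-F(q)\ge\tau/2-2\|r\|_\infty\sqrt{m\tau}\ge-2m\|r\|_\infty^2.
\]

\emph{Computation.} Every pair $(\bar u,U)$ with $U\succeq\bar u\bar u^T$ is the mean and second moment of a Gaussian vector. So $F_m-F(q)$ is the minimum of the linear function $-2\ip r{\bar u}+\tr((I-H)U)$ over the convex set $\{U\succeq\bar u\bar u^T,\ U\in\mathcal S_m\}$. On every dataset, $I-H\succeq\mu_0I$ with $\mu_0=\lambda/(\lambda+\|X\|_F^2)$. The function is thus positive when $\tr U>4\|r\|_2^2/\mu_0^2$, and we may add the constraint $\tr U\le4\|r\|_2^2/\mu_0^2+2n$.

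For $m\ge2$, the resulting bounded set contains the ball of radius $1/(4n)$ around $(0,I)$. For $m=1$ the matrix $U$ must be diagonal, and the same holds within that subspace. The constraints indexed by $S$ can be separated in polynomial time, because $S\mapsto m\sum_{i\in S}U_{ii}-\sum_{i,l\in S}|U_{il}|$ is submodular. The ellipsoid method \citep{GLS88} therefore computes, deterministically and in polynomial time, a value $F_m'$ with $|F_m'-F_m|\le\xi$.

Take $F_0'=F(q)$ and define $\wt F_m=F_m'-2m\xi$. Then
\[
\wt F_{m+1}(D')\le F_{m+1}(D')-(2m+1)\xi\le F_m(D)-(2m+1)\xi\le\wt F_m(D),
\]
so the computed sequence is exactly interleaved. Finally, $\wt F_m\ge F_m-3m\xi$ for $m\ge1$.
\end{proof}

\section{Private Evaluation of Interleaved Sequences}\label{app:eval}

Set $\eps_0=\eps/\sqrt{8d}$ and $k=\lceil100\sqrt L/\eps_0\rceil$. Let $\phi$ be interleaved.

\medskip\noindent\textsc{Locate}$(\phi,h)$ for $\delta=0$. Start with $(a,a')=(-2^{J-1},2^{J-1})$ and repeat the following $J$ times. Let $t=(a+a')/2$ and publish $\#\{m<k:\phi_m\ge th\}+\N(0,J/\eps_0^2)$. If this is at least $k/2$, set $a=t$; otherwise set $a'=t$. At the end, return $ah$.

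\medskip\noindent\textsc{Locate}$(\phi,h)$ for $\delta>0$. The intervals $[ah,(a+2)h)$ with $a$ even partition $\R$, and so do those with $a$ odd. For each partition, let $N$ be the largest number of the terms $\phi_0,\dots,\phi_{k-1}$ in a single interval, and publish $N+\N(0,8/\eps_0^2)$. If this is at least $3k/4$, also publish the left endpoint of a fullest interval, breaking ties by a fixed rule. Return the first published endpoint, or $0$ if there is none.

\medskip\noindent\textsc{Scale}$(\phi)$. Compute $z=\textsc{Locate}(\log_2\phi,1)$, where $\log_2t=-\infty$ for $t\le0$. Clip $z$ to $[-4,\log_2(4\Lambda)]$ and return $2^z$.

\medskip\noindent\textsc{Release}$(\phi,B,\eps_j)$. Compute $z=\textsc{Locate}(\phi,kB)$. Publish and return $\Phi+\N(0,B^2/\eps_j^2)$, where
\[
\Phi=\min\Big\{z+3kB,\ \min_{0\le m<3k}\big(\max\{\phi_m,z\}+mB\big)\Big\}.
\]

\begin{lemma}\label{lem:sens}
The count $\#\{m<k:\phi_m\ge t\}$ has sensitivity at most $1$. The number of terms in any fixed interval, and hence $N$, has sensitivity at most $2$. For fixed $z$, the statistic $\Phi$ has sensitivity at most $B$.
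\end{lemma}

\begin{proof}
If $\phi_{m+1}(D')\ge t$ then $\phi_m(D)\ge t$. By symmetry this proves the first statement, and the second follows by subtracting two counts. For $m<3k-1$, term $m+1$ of $\Phi(D')$ exceeds term $m$ of $\Phi(D)$ by at most $B$. The two remaining terms of $\Phi(D)$ are at least $z+(3k-1)B\ge\Phi(D')-B$.
\end{proof}

Call a run of Algorithm~\ref{alg} \emph{quiet} if every noise variable drawn inside \textsc{Locate} has absolute value less than $k/4-2$. There are $3d+1\le4d$ calls to \textsc{Locate}, and $k/4-2\ge k/8$. A Gaussian tail bound and a union bound give
\begin{equation}\label{eq:quiet}
\Pr[\text{not quiet}]\le\gamma\quad(\delta=0),\qquad\Pr[\text{not quiet}]\le\gamma\delta/n\quad(\delta>0).
\end{equation}

\begin{lemma}\label{lem:eval}
In a quiet run the following hold.
\begin{enumerate}
\item[(a)] If $|\phi_0|\le n\Lambda h$ and $\phi_{k-1}\ge\phi_0-h$, then $\textsc{Locate}(\phi,h)\in[\phi_0-3h,\phi_0]$.
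\item[(b)] If $\phi_0\in[1/2,4\Lambda]$ and $\phi_{k-1}\ge\phi_0/2$, then $\textsc{Scale}(\phi)\in[\phi_0/8,\phi_0]$.
\item[(c)] If $|\phi_0|\le n\Lambda B$ and $\phi_m\ge\phi_0-mB$ for all $m<3k$, then $\Phi=\phi_0$ in \textsc{Release}.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\delta=0$. Setting $a=t$ requires a positive count, so $\phi_0\ge th$. Setting $a'=t$ requires a count below $k$, so $\phi_0\le\phi_{k-1}+h<(t+1)h$. Thus $ah\le\phi_0\le(a'+1)h$ throughout, and $a'=a+1$ at the end.

Let $\delta>0$. The interval with $a=\lfloor\phi_{k-1}/h\rfloor$ contains all $k$ terms, so some endpoint is published. The interval of any published endpoint $z$ contains some $\phi_m$. Hence $z\le\phi_m\le\phi_0\le\phi_m+h<z+3h$.

(b) Apply (a) to $\log_2\phi$. The clipping has no effect.

(c) By (a), $z\le\phi_0\le z+3kB$. Every term of $\Phi$ is then at least $\phi_0$, and the term $m=0$ equals $\phi_0$.
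\end{proof}

\section{Proof of Theorem~\ref{thm:lsf}}\label{app:main}

The algorithm evaluates at most $3k$ terms for each of $3d+1$ queries. Clipping bounds all query parameters by a polynomial in $n$, $\Lambda$ and $\sigma_0$. The running time follows from Lemma~\ref{lem:relax}.

\subsection{Proof of Privacy Guarantee}

Fix $O$. The \emph{transcript} is the list of all published values. It determines the queries and the output. By Lemma~\ref{lem:sens}, each call to \textsc{Locate} uses Gaussian mechanisms with total squared budget $\eps_0^2$. Over the whole run, the squared budgets sum to at most $4d\eps_0^2+2\sum_{j=1}^d\eps_j^2\le\eps^2$. If $\delta=0$, nothing else is published, so the transcript is $\eps$-GDP by Fact~\ref{fact:dp}.

Let $\delta>0$ and fix neighbors $D,D'$. Define a hybrid run that computes all noisy values from $D$ and all endpoints from $D'$. The hybrid and the run on $D'$ differ only through the Gaussian mechanisms, so this pair satisfies $\eps$-GDP.

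Couple the hybrid and the run on $D$ by using the same noise. In a quiet run, an endpoint is published only if $N(D)>k/2+2$. The same interval then contains more than $k/2$ terms under $D'$, so it is the unique fullest interval for both datasets. By \eqref{eq:quiet}, the two runs coincide except with probability $\gamma\delta/n\le\delta$. Fact~\ref{fact:dp} gives the stated guarantee. \qed

\medskip
In both cases, \eqref{eq:chi} shows that every set $E$ of transcripts satisfies
\begin{equation}\label{eq:transfer}
\Pr\nolimits_D[E]\le2\sqrt{\Pr\nolimits_{D'}[E]}+\gamma/n.
\end{equation}

\subsection{Proof of Accuracy Guarantee}

Assumption~\ref{asm:lsf} and both error bounds are invariant under rotation, so we work in the rotated coordinates. Let
\[
G=X^TX+\lambda I,\qquad Q(b)=\|y-Xb\|_2^2+\lambda\|b\|_2^2,\qquad b^{(0)}=\arg\min Q.
\]
Let $v_j$ minimize $v^TGv$ subject to the first $j$ coordinates being $(0,\dots,0,1)$. The minimum value $a_j$ is the value of the $j$-th query in Line~4. By optimality, $v_j$ is $G$-orthogonal to $\mathbf e_{j+1},\dots,\mathbf e_d$, and hence to $v_{j+1},\dots,v_d$. Therefore
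\begin{equation}\label{eq:diag}
Q\Big(b^{(0)}+\sum_jc_jv_j\Big)=Q(b^{(0)})+\sum_ja_jc_j^2.
\end{equation}
Fixing the first $j$ coordinates of the argument is the same as fixing $c_1,\dots,c_j$.

We use two claims, proved in the next two subsections.

\begin{claim}\label{cl:good}
There is $C_1\ge1$, depending only on $K$, such that if $n\ge Cd\ell$, the following hold with probability $1-O(\gamma)$. Here $\eta\in\R^n$ collects the residuals $\eta_i=y_i-\ip{x_i}{\bar\beta}$.
\begin{enumerate}
\item[(i)] For all $v\in\R^d$ and $\chi\in\{0,1\}$,
\[
\tfrac n2(\|v\|_M^2+\chi\sigma^2)\le\|\chi\eta-Xv\|_2^2+\chi n\sigma_0^2\le\tfrac{3n}2(\|v\|_M^2+\chi\sigma^2).
\]
In particular, $G\succeq X^TX\succeq\frac n2M$.
\item[(ii)] For every query $q$ that the algorithm makes and all $i\ne l$,
\[
H_{ii}\le\tfrac14,\qquad|H_{il}|\le C_1\ell\sqrt d/n,\qquad\|r\|_\infty^2\le C_1\ell\big(\chi\sigma^2+\|b^q-\chi\bar\beta\|_M^2\big).
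\]
\end{enumerate}
\end{claim}

\begin{claim}\label{cl:basis}
For every input dataset, with probability at least $1-\gamma$ over $O$,
\[
\sum_{j=1}^dj\,\frac{\|v_j\|_2^2}{a_j}\le C\log(2d/\gamma)\,\big(\tr G^{-1/2}\big)^2.
\]
\end{claim}

Let $Z_j^\pm$ be the standard Gaussians behind the final noise of the two \textsc{Release} calls in round $j$. Define
\[
Z_j=\frac{Z_j^+-Z_j^-}{\sqrt2},\qquad\tau_j=\frac B{\sqrt8\,\nu_j\eps_j},\qquad b^{(j)}=b^{(0)}+\sum_{l\le j}\tau_lZ_lv_l,\qquad\zeta=b^{(d)}-b^{(0)}.
\]
Conditionally on the data and on Lines~1--5, the vector $\zeta$ is centered Gaussian. By Fact~\ref{fact:gauss}, with probability $1-O(\gamma)$,
\begin{equation}\label{eq:zeta}
\|\zeta\|_G^2\le C\ell\sum_ja_j\tau_j^2,\qquad\|\zeta\|_2^2\le C\ell\sum_j\tau_j^2\|v_j\|_2^2.
\end{equation}
From now on, assume that \eqref{eq:zeta} and the conclusions of both claims hold, and that the run is quiet. This has probability $1-O(\gamma)$, and the rest of the argument is deterministic.

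Condition \eqref{eq:n} gives $n\ge20C_1k\ell\sqrt d$. By Claim~\ref{cl:good}(ii), the lower bound in Lemma~\ref{lem:relax} then applies to every query and every $m\le3k$. Assumption~\ref{asm:lsf}(b) gives $\|\bar\beta\|_2^2\le\|\bar\beta\|_M^2\le\Lambda\sigma_0^2$ and $\sigma^2\le2\Lambda\sigma_0^2$.

\medskip\noindent\textbf{Step 1: the scales are accurate.}
Let $V=Q(b^{(0)})+n\sigma_0^2$. Claim~\ref{cl:good}(i) and $Q(b^{(0)})\le Q(\bar\beta)$ give
\[
\tfrac n2\big(\sigma^2+\|b^{(0)}-\bar\beta\|_M^2\big)\le V\le\tfrac{3n}2\sigma^2+\sigma_0^2\le2n\sigma^2.
\]
In particular $\|b^{(0)}-\bar\beta\|_M\le2\sigma$. The same argument without the ridge term gives $\|\beta^\star-\bar\beta\|_M\le2\sigma$.

For the query in Line~2 we have $\|r\|_\infty^2\le2C_1\ell V/n$ and $\xi\le2V/n$. Lemma~\ref{lem:relax} gives $\wt F_0-\wt F_{k-1}\le10C_1k\ell V/n\le V/2$. Also $V/(n\sigma_0^2)\in[1,4\Lambda]$.

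For the queries in Line~4 we have $\frac n2\le\frac n2\|v_j\|_M^2\le a_j\le G_{jj}\le2n\Lambda$. Thus $\|r\|_\infty^2\le2C_1\ell a_j/n$ and $\xi\le2a_j/n$, and in the same way $\wt F_0-\wt F_{k-1}\le a_j/2$. Lemma~\ref{lem:eval}(b) now yields
\begin{equation}\label{eq:scales}
\sigma^2/16\le\wh\sigma^2\le2\sigma^2,\qquad a_j/8\le\wh a_j\le a_j,\qquad B\ge55\,C_1\ell\sigma^2.
\end{equation}

\noindent\textbf{Step 2: the noise is small.}
By \eqref{eq:scales} and $1+\log d\le2\ell$,
\[
a_j\tau_j^2\le\frac{B^2}{n\wh\sigma^2\eps_j^2}\le j\,\frac{C\ell^3\sigma^2}{n\eps^2}.
\]
The $v_j$ are $G$-orthogonal, so $\|b^{(j)}-b^{(0)}\|_G\le\|\zeta\|_G$. Using $G\succeq\frac n2M$, \eqref{eq:zeta} and \eqref{eq:n}, we get for every $j$
\begin{equation}\label{eq:pred}
\|b^{(j)}-b^{(0)}\|_M\le C\ell^2\frac{\sigma d}{n\eps}\le\sigma.
\end{equation}
Consequently $\|b^{(j)}-\bar\beta\|_M\le3\sigma$ and $\|b^{(j)}\|_2\le4\sqrt\Lambda\,\sigma\le6\Lambda\sigma_0$. Next, $\tr G^{-1/2}\le\sqrt{2/n}\,\tr M^{-1/2}$, so \eqref{eq:zeta} and Claim~\ref{cl:basis} give
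\begin{equation}\label{eq:euc}
\|\zeta\|_2^2\le\frac{C\ell^4\sigma^2}{n\eps^2}\sum_jj\,\frac{\|v_j\|_2^2}{a_j}\le C\ell^5\,\frac{\sigma^2(\tr M^{-1/2})^2}{n^2\eps^2}.
\end{equation}

\noindent\textbf{Step 3: the algorithm computes $b^{(d)}$.}
We show by induction that $\wh b_1,\dots,\wh b_j$ are the first $j$ coordinates of $b^{(j)}$. Assume this for $j-1$, and let $\theta$ be the $j$-th coordinate of $b^{(j-1)}$. By \eqref{eq:diag}, the two queries of round $j$ have minimizers $b^{(j-1)}\mp(\nu_j/a_j)v_j$ and values
\[
F^\pm=Q(b^{(j-1)})\pm2\nu_j\theta-\nu_j^2/a_j.
\]
We verify the hypotheses of Lemma~\ref{lem:eval}(c). By \eqref{eq:scales}, $\nu_j^2/a_j\le2n\sigma^2$, so $\|(\nu_j/a_j)v_j\|_M\le2\sigma$. Both minimizers are therefore within $5\sigma$ of $\bar\beta$ in $\|\cdot\|_M$. Claim~\ref{cl:good}(ii) gives $2\|r\|_\infty^2+3\xi\le55C_1\ell\sigma^2\le B$, and so $\wt F_m\ge F^\pm-mB$ for $m<3k$.

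For the range condition, Claim~\ref{cl:good}(i) gives $Q(b^{(j-1)})\le15n\sigma^2+16\sigma^2$. Also $\nu_j\le2n\sqrt\Lambda\,\sigma$ and $|\theta|\le4\sqrt\Lambda\,\sigma$. Hence $|F^\pm|\le41n\Lambda\sigma^2\le n\Lambda B$.

It follows that $R^\pm=F^\pm+(B/\eps_j)Z_j^\pm$, and
\[
\frac{R^+-R^-}{4\nu_j}=\theta+\tau_jZ_j.
\]
This is the $j$-th coordinate of $b^{(j)}$, so by Step~2 it is not clipped. The earlier coordinates of $b^{(j)}$ and $b^{(j-1)}$ agree, which completes the induction. Thus $\wh b=b^{(0)}+\zeta$.

\medskip\noindent\textbf{Step 4: the ridge bias is negligible.}
We have $\beta^\star-b^{(0)}=\lambda G^{-1}\beta^\star$ and $\|\beta^\star\|_2\le3\sqrt\Lambda\,\sigma$. Hence
\[
\|\beta^\star-b^{(0)}\|_M\le\lambda\,\|M^{1/2}G^{-1}M^{1/2}\|_2\,\|M^{-1/2}\beta^\star\|_2\le6\sigma/n,
\]
and so $\|\beta^\star-b^{(0)}\|_2\le6\sigma\tr(M^{-1/2})/n$. Adding these bounds to \eqref{eq:pred} and \eqref{eq:euc} proves the theorem. \qed

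\subsubsection{Proof of Claim~\ref{cl:good}}

Condition on $O$. The vectors $z_i=(M^{-1/2}x_i,\eta_i/\sigma)$ satisfy the hypothesis of Fact~\ref{fact:subg}. Since $\E[x_i\eta_i]=0$, their second moment is $\Psi=\operatorname{diag}(I,\E\eta_i^2/\sigma^2)$. With probability $1-O(\gamma)$,
\begin{equation}\label{eq:conc}
\Big\|\frac1n\sum_iz_iz_i^T-\Psi\Big\|_2\le C\sqrt{\frac{d\ell}n}\le\frac14,\qquad\max_i\|z_i\|_2^2\le Cd\ell\le\frac n4,\qquad\max_i|\eta_i|\le C\sigma\sqrt\ell.
\end{equation}
Evaluating the first bound at $(-M^{1/2}v,\chi\sigma)$ proves (i). The first two bounds also give $G_{-i}:=G-x_ix_i^T\succeq\frac n2M$ for every $i$.

\emph{Leave-one-out identities.} Fix a query $q$, and let $\mathcal V$ be the subspace spanned by its free coordinates. Let $b^q_{-i}$ be its minimizer with record $i$ omitted. For $l\in[n]$, let $w_{il}\in\mathcal V$ be the vector with $v^TG_{-i}w_{il}=\ip{x_l}v$ for all $v\in\mathcal V$. Taking $v=w_{il}$ and using \eqref{eq:conc},
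\begin{equation}\label{eq:w}
\|w_{il}\|_M\le C\sqrt{d\ell}/n,\qquad0\le\ip{x_i}{w_{ii}}\le Cd\ell/n\le1/4.
\end{equation}
The Sherman--Morrison formula and the first-order optimality conditions give
\begin{equation}\label{eq:loo}
H_{il}=\frac{\ip{x_i}{w_{il}}}{1+\ip{x_i}{w_{ii}}},\qquad b^q-b^q_{-i}=r_iw_{ii},\qquad r_i=\frac{\chi\eta_i-\ip{x_i}{b^q_{-i}-\chi\bar\beta}}{1+\ip{x_i}{w_{ii}}}.
\end{equation}

\emph{Adaptivity.} Let $\mathcal W_i$ contain the vectors $w_{il}$ for $l\ne i$ and the vector $b^q_{-i}-\chi\bar\beta$, for all queries in the transcript. This set has at most $4dn$ elements. It is determined by the transcript and the records other than $i$. Let $E_i$ be the event that some $w\in\mathcal W_i$ has $|\ip{x_i}w|>C\sqrt\ell\,\|w\|_M$.

Suppose first that the transcript is generated with record $i$ replaced by $(0,0)$. Then $\mathcal W_i$ is independent of $x_i$, so $E_i$ has probability at most $(\gamma/n)^2$ for a suitable $C$. Now apply \eqref{eq:transfer} for each fixed dataset, and average over the data using Jensen's inequality. In the real run, $E_i$ has probability at most $3\gamma/n$. This argument uses only privacy and the number of queries, so its constants do not depend on the choice of $B$.

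\emph{Conclusion.} Assume that \eqref{eq:conc} holds and no $E_i$ occurs. The bounds on $H$ follow from \eqref{eq:w} and \eqref{eq:loo}. For the residuals,
\[
|r_i|\le C\sqrt\ell\,\big(\chi\sigma+\|b^q_{-i}-\chi\bar\beta\|_M\big)\le C\sqrt\ell\,\big(\chi\sigma+\|b^q-\chi\bar\beta\|_M\big)+\frac{C\ell\sqrt d}n|r_i|.
\]
The last coefficient is at most $1/2$, and rearranging proves (ii). \qed

\subsubsection{Proof of Claim~\ref{cl:basis}}

Write $G=O^TG_0O$, where $G_0$ does not depend on $O$. Let $S=G_0^{-1/2}$ have eigenvalues $s_1\ge\dots\ge s_d$, and let $o_1,\dots,o_d$ be the columns of $O$. The vectors $p_j=S^{-1}Ov_j/\sqrt{a_j}$ are orthonormal. For $l<j$ we have $\ip{p_j}{So_l}=0$, because the $l$-th coordinate of $v_j$ vanishes. So if $\Pi_m$ projects onto the span of $So_1,\dots,So_m$, then
\[
t_m:=\sum_{j>m}\frac{\|v_j\|_2^2}{a_j}=\sum_{j>m}\|Sp_j\|_2^2=\|(I-\Pi_m)S\|_F^2.
\]
The quantity in the claim equals $\sum_{m=0}^{d-1}t_m$.

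We bound $t_m$ as in \citet{HMT11}. The span of $o_1,\dots,o_m$ is distributed as the column space of a standard Gaussian $d\times m$ matrix $\Omega$. Thus $t_m$ is distributed as $\min_Y\|S-S\Omega Y\|_F^2$. Work in an eigenbasis of $S$, and split $S=\operatorname{diag}(S_1,S_2)$ and $\Omega=\binom{\Omega_1}{\Omega_2}$ after the first $\lfloor m/4\rfloor$ rows. For $m\ge4$, the choice $Y=[\,\Omega_1^\dagger\ \ 0\,]$ bounds the minimum by
\[
\|S_2\|_F^2+\|S_2\Omega_2\|_F^2\,\|\Omega_1^\dagger\|_2^2.
\]
By Fact~\ref{fact:gauss}, except with probability $(d+1)e^{-m/32}$, we have $\|\Omega_1^\dagger\|_2\le4/\sqrt m$ and every row of $\Omega_2$ has norm at most $2\sqrt m$. In that case $t_m\le65\sum_{j>m/4}s_j^2$.

With probability at least $1-\gamma$, this holds for all $m\ge m_0=\lceil64\log(2d/\gamma)\rceil$. For $m<m_0$ we use $t_m\le\sum_js_j^2$. Since $js_j\le\tr S$ for all $j$,
\[
\sum_{m=0}^{d-1}t_m\le m_0\sum_js_j^2+260\sum_jjs_j^2\le(m_0+260)(\tr S)^2.\qquad\qed
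\]

\section{Proofs of Theorems~\ref{thm:bin} and~\ref{thm:lin}}\label{app:models}

Both models satisfy Assumption~\ref{asm:lsf} with an absolute constant $K$. We have $\sigma^2\le2$ in the binary model and $\sigma^2\le2s^2$ in the linear model. By Theorem~\ref{thm:lsf}, it remains to bound $\|\beta^\star-\bar\beta\|_2$. Each estimate below holds with probability $1-O(\gamma)$.

\begin{proof}[Proof of Theorem~\ref{thm:bin}]
As in \citet{MKFI22}, Stein's lemma gives $\E[yx]=c_f\Sigma\beta$, so $\bar\beta=c_f\beta$. Let $\tilde x_i=\Sigma^{-1/2}x_i$ and $W=\sum_i\tilde x_i\tilde x_i^T$. Then
\[
\Delta:=\Sigma^{1/2}(\beta^\star-\bar\beta)=W^{-1}\sum_i\tilde x_i\eta_i.
\]
By \eqref{eq:conc}, $W\succeq\frac n2I$ and $\|\Delta\|_2\le C\sqrt{d\ell/n}$.

Let $u$ be a unit vector parallel to $\Sigma^{1/2}\beta$, chosen arbitrarily if $\beta=0$. Put $a=(\ip{\tilde x_i}u)_{i\in[n]}$. The pair $(a,\eta)$ is independent of the components of the $\tilde x_i$ orthogonal to $u$. Hence the component $\Delta_\perp$ of $\Delta$ orthogonal to $u$ is spherically symmetric in $u^\perp$. Its inner product with each eigenvector of $\Sigma$ is at most $C\sqrt{\ell/d}\,\|\Delta\|_2$ in absolute value. This gives $\|\Sigma^{-1/2}\Delta_\perp\|_2\le C\ell\sqrt{\tr(\Sigma^{-1})/n}$.

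The remaining component is $\ip\Delta u=\ip{Pa}{P\eta}/\|Pa\|_2^2$, where $P$ projects onto the orthogonal complement of the other $d-1$ columns of the whitened design. The projection $P$ is uniformly random of rank $n-d+1$ and independent of $(a,\eta)$. The denominator is at least $\lambda_{\min}(W)\ge n/2$. The Johnson--Lindenstrauss lemma and polarization bound the numerator in absolute value by $|\ip a\eta|+C\sqrt{\ell/n}\,\|a\|_2\|\eta\|_2$. This is at most $C\sqrt{n\ell}$ by \eqref{eq:conc} and Bernstein's inequality, since $\E a_i\eta_i=0$. So $|\ip\Delta u|\le C\sqrt{\ell/n}$, and $\|\Sigma^{-1/2}u\|_2^2\le\tr\Sigma^{-1}$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Here $\bar\beta=\beta$. Given $X$, the vector $\beta^\star-\beta$ has law $\N(0,s^2(X^TX)^{-1})$. Apply $X^TX\succeq\frac n2M$ and Fact~\ref{fact:gauss}.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lb}

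\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Write $T=\tr M^{-1/2}$, $\tilde x_i=M^{-1/2}x_i$, $W=\sum_i\tilde x_i\tilde x_i^T$ and $\theta=M^{1/2}\beta$. Draw the coordinates of $\theta$ independently with density $h^{-1}\cos^2(\pi t/(2h))$ on $[-h,h]$, where $h=1/(4\sqrt d)$. Then $\|\theta\|_2\le1/4$. The gradient $S_0$ of the log prior satisfies $\E\|S_0\|_2^2=d\pi^2/h^2=(4\pi d)^2$.

In both models, the score of record $i$ with respect to $\theta$ is $S_i=\tilde x_i(y_i-\E[y_i\mid x_i,\theta])$. Given $\theta$, it has mean zero and covariance at most $I$. Let $\Delta^2=\E\|\wh\beta-\beta^\star\|_2^2$, averaged over the prior. We may assume that $\Delta$ is finite. Also $\E\|\beta^\star\|_2^2$ is finite, because $\E\tr W^{-1}$ is.

The prior density vanishes on the boundary of the cube. Integrating over $\theta$ with the data and the algorithm's coins fixed therefore gives
\begin{equation}\label{eq:parts}
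\E\Big\langle\wh\beta-\beta^\star,\ S_0+\sum_{i=1}^nS_i\Big\rangle=0.
\end{equation}

\emph{Private estimators have small correlation.} Replace record $i$ by a fresh sample, and let $\wh\beta'$ and $\beta^{\star\prime}$ be the resulting output and LSE. Put $f(b)=\ip{b-\beta^{\star\prime}}{S_i}$. Given $\theta$, the score $S_i$ is independent of $(\wh\beta',\beta^{\star\prime})$. Hence $\E f(\wh\beta')=0$, $\E f(\wh\beta')^2\le\Delta^2$ and $\E f(\wh\beta)=\E\ip{\wh\beta}{S_i}$. Apply \eqref{eq:chi} conditionally on $\theta$ and both datasets, and then Jensen's inequality. This gives $\E\ip{\wh\beta}{S_i}\le\sqrt2\eps\Delta$. With \eqref{eq:parts} and Cauchy--Schwarz,
\begin{equation}\label{eq:attack}
\sum_{i=1}^n\E\ip{\beta^\star}{S_i}\le(\sqrt2\,n\eps+4\pi d)\,\Delta.
\end{equation}

\emph{The LSE has large correlation.} Since $\beta^\star=M^{-1/2}W^{-1}\sum_l\tilde x_ly_l$, the left side of \eqref{eq:attack} equals
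\[
\sum_i\E\big[\tilde x_i^TM^{-1/2}W^{-1}\tilde x_i\cdot\operatorname{Var}(y_i\mid x_i,\theta)\big].
\]
In the linear model the variance is $1$, and the sum is exactly $T$. In the logistic model the variance is $1-\tanh^2\ip{\tilde x_i}\theta$. By invariance under orthogonal maps that fix $\tilde x_i$, we have $\E[W^{-1}\tilde x_i\mid\tilde x_i]=\varphi(\tilde x_i)\,\tilde x_i$ for a scalar function $\varphi$. Moreover $0\le\varphi\le1/(n-d-2)\le2/n$, because $0\preceq W^{-1}\preceq(W-\tilde x_i\tilde x_i^T)^{-1}$ and the last matrix is inverse Wishart with mean $I/(n-d-2)$. The sum is therefore at least
\[
T-2\,\E\big[\tilde x_1^TM^{-1/2}\tilde x_1\,\ip{\tilde x_1}\theta^2\big]\ge T-6T\,\E\|\theta\|_2^2\ge T/2.
\]
By \eqref{eq:attack}, $\Delta\ge T/(2\sqrt2\,n\eps+8\pi d)\ge T/(3n\eps+26d)$.

For the target $\beta$, let $\Delta^2=\E\|\wh\beta-\beta\|_2^2$ and $f(b)=\ip{b-\beta}{S_i}$. Integration by parts now gives $\E\ip{\wh\beta-\beta}{S_0+\sum_iS_i}=T$. The same bounds yield $T\le(\sqrt2\,n\eps+4\pi d)\Delta$.
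\end{proof}

Theorem~\ref{thm:lb} also constrains high-probability guarantees. In the logistic model with $n\ge16d$, suppose an estimator is within $\alpha$ of $\beta^\star$ with probability $1-O(n^{-3})$. Take its Euclidean projection onto $\{b:\|b\|_M\le2\}$, a set of diameter at most $4T$. We have $\|\beta^\star\|_M^2\le n/\lambda_{\min}(W)$. So $\beta^\star$ lies outside this set with probability $e^{-\Omega(n)}$, and $\E\|\beta^\star\|_M^4\le n^2\,\E\tr W^{-2}=O(d)$. The projected estimator thus has root mean squared error at most $\alpha+O(Tn^{-3/2})$, which forces $\alpha=\Omega(T/(n\eps+d))$ for large $n$.

\begin{proof}[Proof of Proposition~\ref{prop:barrier}]
Let $p=n/(d+1)$. By the Gilbert--Varshamov bound, there are at least $e^{d/8}$ vectors $v\in\{\pm d^{-1/2}\}^d$ at pairwise Euclidean distance at least $1$. Let $D_v$ contain $p$ copies of $(\sqrt d\,\mathbf e_j,0)$ for each $j\in[d]$, together with $p$ copies of $(dv,d+1)$.

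Then $X^TX=pdI+pd^2vv^T\succeq\frac n2I$ and $X^Ty=pd(d+1)v$, so $\beta^\star=v$. Every residual is $\pm1$. Every leverage score is at most $1/p$, since each row occurs at least $p$ times. The algorithm therefore identifies $v$ with probability at least $2/3$.

Any two of these datasets differ in $p$ records. Fact~\ref{fact:dp} and Fano's inequality give $p^2\eps^2/2+\log2\ge d/12$. Hence $n=p(d+1)=\Omega(d^{3/2}/\eps)$.
\end{proof}

\end{document}
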